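# A Short Proof of Corrected Optimality Conditions for the Optimistic Bilevel Programming Problem Using Convexifactors

Claude

*Autonomous unpublished manuscript*

**Abstract** Kohli (2012) stated necessary Karush–Kuhn–Tucker type conditions for optimistic bilevel programs with a jointly convex lower-level problem, under an Abadie constraint qualification expressed through convexifactors. We show that the statement is false as printed, and that correcting its sign does not suffice. We then give a short proof, by elementary convex analysis, of a corrected statement in which the sign is reversed and the upper-level multipliers vary inside the closure. The proof uses a locally Lipschitz upper-level objective, the same convexifactors and constraint qualification, and lower-level regularity at the solution. It needs neither inner semicontinuity nor inner semicompactness of the solution map. The closure can be dropped if the convexifactor of the objective is bounded and a closedness or polyhedrality condition holds.

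**Keywords** Bilevel programming problem · Value function · Convexifactor · Abadie constraint qualification · Optimality conditions

**Mathematics Subject Classification** 90C26 · 90C46

## 1 Introduction

In a bilevel programming problem, some variables of one optimization problem are required to solve a second one. A common route to optimality conditions replaces the second problem by an inequality involving its value function. This route was followed by Ye and Zhu [1], Ye [2], and Dempe, Dutta and Mordukhovich [3], and more recently by Dempe, Gadhi and Ohda [4] and Luo [5].

The resulting problem violates the Mangasarian–Fromovitz constraint qualification, so weaker qualifications are needed. Li and Zhang [6] studied such qualifications for Lipschitz programs in terms of convexifactors [7, 8]. Kohli [9] introduced one of Abadie type, called $\partial^*$-ACQ, for bilevel programs with a jointly convex lower-level problem. Her main result, [9, Theorem 5.1], derives Karush–Kuhn–Tucker (KKT) type conditions from it. The argument relies on an estimate for subgradients of marginal functions from variational analysis [10], and it treats inner semicompact and inner semicontinuous solution maps separately.

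Kohli later published a correction [11]. Gadhi [12] objected to parts of that correction and gave an alternative proof; see also [13] for counterexamples to related results. The texts of [11, 12] were not available to us. We therefore compare our proof only with that of [9], and we claim no priority for the observation that [9] needs repair.

Our aim is a short, self-contained proof. **The theorem as printed in [9] cannot be proved, because it is false** (Examples 5.1 and 5.2). What we prove is the following.

- Under the hypotheses of either part of [9, Theorem 5.1], its conclusion holds after two changes. The constraint terms enter with a plus sign, and the closure is taken over all upper-level multipliers (Theorem 5.1). The examples show that neither change can be omitted.
- Several of those hypotheses are unnecessary: both continuity assumptions on the solution map, regularity at other lower-level solutions, and boundedness of the convexifactor of the objective.
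- If that convexifactor is bounded and a closedness or polyhedrality condition holds, there are fixed multipliers and no closure is needed (Corollary 5.1).

The proof consists of three separations of a point from a convex set. Separation is the classical way from an Abadie condition to multipliers, and Lemma 5.1 is a known fact of convex analysis [14, Theorems 8 and 9], which we prove directly. The step we have not seen elsewhere is the use of a single relative interior subgradient of the value function, which keeps the lower-level multipliers fixed outside the closure.

Section 2 collects the tools, and Sect. 3 describes the problem. Section 4 recalls the regularity condition and the constraint qualification. Section 5 contains the proof and the examples.

## 2 Tools of Analysis

For $S\subset\mathbb R^n$, we write $\operatorname{cl}S$ for the closure and $\operatorname{conv}S$ for the convex hull. We put
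$$S^-:=\{d:\langle s,d\rangle\le0\ \text{for all } s\in S\},\qquad \mathbb R_+S:=\{ts:t\ge0,\ s\in S\}.$$
If $S$ is nonempty and convex, then $\mathbb R_+S$ is a convex cone containing $0$. The contingent cone $T(S,z)$ consists of all $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $z+t_kd_k\in S$.

**Definition 2.1** ([7, 8]) Let $h:\mathbb R^n\to\mathbb R$. A closed set $\partial^*h(z)\subset\mathbb R^n$ is an *upper convexifactor* (UCF) of $h$ at $z$ if
$$\liminf_{t\downarrow0}\frac{h(z+td)-h(z)}{t}\le\sup_{a\in\partial^*h(z)}\langle a,d\rangle\qquad\text{for all }d\in\mathbb R^n.$$
It is an *upper semiregular convexifactor* (USRCF) if the same holds with $\limsup$ in place of $\liminf$.

Taking $d=0$ shows that these sets are nonempty.

The symbols $\partial$, $\partial_x$ and $\partial_y$ denote the full and partial subdifferentials of convex analysis, and $h'(z;d)$ is the directional derivative. We use three textbook facts.

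**(P1)** If $S$ is convex and $0\notin\operatorname{cl}S$, there is $d$ with $\langle s,d\rangle\le-1$ for all $s\in S$ [15, Theorem 11.4].

**(P2)** If $h:\mathbb R^n\to[-\infty,+\infty]$ is convex, finite at $z$, and less than $+\infty$ near $z$, then $\partial h(z)$ is nonempty, convex and compact, and $h'(z;d)=\max_{a\in\partial h(z)}\langle a,d\rangle$ [15, Theorems 7.2 and 23.4].

**(P3)** A nonempty convex set $D$ has a relative interior point $\xi_0$. For each $\xi\in D$ there is then $\varepsilon>0$ with $\xi_0+\varepsilon(\xi_0-\xi)\in D$ [15, Theorems 6.2 and 6.4].

We also use that the convex hull of a compact set is compact and that a finitely generated cone is closed [15, Theorems 17.2 and 19.1].

## 3 Bilevel Programming Problem

Let $F,f,g_i,G_j:\mathbb R^{n_1}\times\mathbb R^{n_2}\to\mathbb R$, where $i\in I$ and $j\in J$. As in [9], the index sets are finite and may be empty, and $f$ and all $g_i$ are jointly convex in $(x,y)$, hence continuous. The lower-level problem has the value function
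$$V(x):=\inf_y\{f(x,y):g_i(x,y)\le0,\ i\in I\},$$
which is convex [15, Theorem 5.7]. Its set of optimal solutions is denoted by $\psi(x)$. Put
$$X:=\{(x,y):y\in\psi(x),\ G_j(x,y)\le0,\ j\in J\}.$$
The optimistic problem is
$$\text{(OBLPP)}\qquad\min_x\ \varphi_0(x),\qquad\varphi_0(x):=\inf_y\{F(x,y):(x,y)\in X\}.$$
A point $\bar z=(\bar x,\bar y)\in X$ is a local optimal solution of (OBLPP) if $F(\bar z)=\varphi_0(\bar x)\le\varphi_0(x)$ for all $x$ near $\bar x$. Since $F(x,y)\ge\varphi_0(x)$ on $X$, such a point is a local minimizer of $F$ on $X$. This is the only consequence of optimality that we use.

## 4 Regularity Conditions and Constraint Qualifications

Fix $\bar z=(\bar x,\bar y)\in X$, and let $I_0:=\{i\in I:g_i(\bar z)=0\}$ and $J_0:=\{j\in J:G_j(\bar z)=0\}$.

**Definition 4.1** ([3, 9]) The point $\bar z$ is *lower-level regular* if the relations $(u_i,v_i)\in\partial g_i(\bar z)$, $\alpha_i\ge0$ for $i\in I_0$, and $\sum_{i\in I_0}\alpha_iv_i=0$ force all $\alpha_i$ to vanish.

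Each $\partial g_i(\bar z)$ is convex. Hence regularity says that no point of the compact, possibly empty, set
$$B:=\operatorname{conv}\bigcup_{i\in I_0}\partial g_i(\bar z)$$
has zero $y$-component.

Given a USRCF of $F$ and UCFs of the active constraints at $\bar z$, write
$$C:=\operatorname{conv}\partial^*F(\bar z),\qquad P_i:=\operatorname{conv}\partial^*g_i(\bar z),\qquad Q_j:=\operatorname{conv}\partial^*G_j(\bar z).$$

**Definition 4.2** ([9]) The qualification $\partial^*$-ACQ holds at $\bar z$ if $A^-\subset T(X,\bar z)$, where
$$A:=\big(\partial f(\bar z)-\partial V(\bar x)\times\{0\}\big)\cup\bigcup_{i\in I_0}P_i\cup\bigcup_{j\in J_0}Q_j .$$

For $\xi\in\partial V(\bar x)$, we introduce the convex cone
$$K(\xi):=\mathbb R_+\big(\partial f(\bar z)-(\xi,0)\big)+\sum_{i\in I_0}\mathbb R_+P_i+\sum_{j\in J_0}\mathbb R_+Q_j .$$
When $\partial V(\bar x)\neq\emptyset$, the union $K:=\bigcup_{\xi\in\partial V(\bar x)}K(\xi)$ is the convex cone generated by $A$.

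## 5 Optimality Conditions

We write $\nu=(\nu_i)_{i\in I}$ for the lower-level multipliers, which are called $\lambda_i$ in [9]. For $y^*\in\psi(\bar x)$, conditions (ii) and (iii) of [9, Theorem 5.1] read
$$0\in\partial_yf(\bar x,y^*)+\sum_{i\in I}\nu_i\,\partial_yg_i(\bar x,y^*),\qquad\nu_i\ge0,\quad\nu_ig_i(\bar x,y^*)=0\quad(i\in I).\tag{1}$$
For nonnegative upper-level multipliers $\lambda$, $\mu=(\mu_i)_{i\in I_0}$ and $\tau=(\tau_j)_{j\in J_0}$, put
$$W(y^*,\nu):=\partial_xf(\bar x,y^*)+\sum_{i\in I}\nu_i\,\partial_xg_i(\bar x,y^*),$$
$$M(y^*,\nu;\lambda,\mu,\tau):=\lambda\big(\partial f(\bar z)-W(y^*,\nu)\times\{0\}\big)+\sum_{i\in I_0}\mu_iP_i+\sum_{j\in J_0}\tau_jQ_j .$$
Condition (i) of [9, Theorem 5.1] is then
$$0\in\operatorname{cl}\big[C-M(y^*,\nu;\lambda,\mu,\tau)\big].\tag{2}$$

That theorem assumes that $\bar z$ is optimal, that $F$ is locally Lipschitz with a bounded USRCF, that the active constraints have UCFs, and that $\partial^*$-ACQ holds. It asserts (1) and (2), for some multipliers, in two cases:

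(a) with some $y^*\in\psi(\bar x)$, if $\psi$ is inner semicompact at $\bar x$ and $(\bar x,y)$ is lower-level regular for every $y\in\psi(\bar x)$;

(b) with $y^*=\bar y$, if $\psi$ is inner semicontinuous at $\bar z$ and $\bar z$ is lower-level regular.

One lemma precedes the corrected theorem.

**Lemma 5.1** *Let $\bar z\in X$ be lower-level regular. Then $\partial V(\bar x)\ne\emptyset$, and for each $\xi\in\partial V(\bar x)$ there is $\nu\ge0$, vanishing outside $I_0$, such that*
$$(\xi,0)\in\partial f(\bar z)+\sum_{i\in I_0}\nu_i\,\partial g_i(\bar z).\tag{3}$$
*This $\nu$ satisfies (1) with $y^*=\bar y$, and $\xi\in W(\bar y,\nu)$.*

*Proof* Apply (P1) to the projection of $B$ onto the $y$-space. By (P2), we obtain $v$ with $g_i'(\bar z;(0,v))<0$ for all $i\in I_0$. For small $t>0$, the point $\hat y:=\bar y+tv$ therefore satisfies $g_i(\bar x,\hat y)<0$ for all $i\in I$. Thus $V(x)\le f(x,\hat y)<+\infty$ for $x$ near $\bar x$. As $V(\bar x)=f(\bar z)$ is finite, (P2) gives $\partial V(\bar x)\ne\emptyset$.

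Let $\xi\in\partial V(\bar x)$, and consider the compact set $S:=\operatorname{conv}\big((\partial f(\bar z)-(\xi,0))\cup B\big)$. If $0\notin S$, then (P1) and (P2) give $d=(u,v)$ with $f'(\bar z;d)<\langle\xi,u\rangle$ and $g_i'(\bar z;d)<0$ for $i\in I_0$. For small $t>0$, the point $\bar z+td$ satisfies all lower-level constraints, and
$$f(\bar z+td)<V(\bar x)+t\langle\xi,u\rangle\le V(\bar x+tu).$$
This contradicts the definition of $V$. So $0$ is a convex combination of a point of $\partial f(\bar z)-(\xi,0)$ and points of $\partial g_i(\bar z)$, $i\in I_0$. The first weight is positive because $0\notin B$, and dividing by it gives (3).

By the subgradient inequality, the two components of a subgradient are partial subgradients. The $y$- and $x$-components of (3) thus give the last two claims. □

**Theorem 5.1** *Let $\bar z=(\bar x,\bar y)$ be a local optimal solution of (OBLPP), with $f$ and $g_i$, $i\in I$, jointly convex. Let $F$ be Lipschitz near $\bar z$ with a USRCF at $\bar z$, and let $g_i$, $i\in I_0$, and $G_j$, $j\in J_0$, have UCFs at $\bar z$. Assume that $\bar z$ is lower-level regular and that $\partial^*$-ACQ holds at $\bar z$. Then there is $\nu$ satisfying (1) with $y^*=\bar y$ such that*
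$$0\in\operatorname{cl}\bigcup_{\lambda,\mu,\tau\ge0}\big[C+M(\bar y,\nu;\lambda,\mu,\tau)\big].\tag{4}$$

*Proof* Let $\xi_0$ be a relative interior point of $\partial V(\bar x)$, and take $\nu$ from Lemma 5.1 for $\xi_0$. Then (1) holds. Since $\xi_0\in W(\bar y,\nu)$, it suffices to prove
$$0\in\operatorname{cl}\big(C+K(\xi_0)\big).\tag{5}$$

Suppose that (5) fails. By (P1), there is $d=(u,v)$ with $\langle c+w,d\rangle\le-1$ for all $c\in C$ and $w\in K(\xi_0)$. Taking $w=0$ and using the USRCF, we get
$$\limsup_{t\downarrow0}\frac{F(\bar z+td)-F(\bar z)}{t}\le-1.\tag{6}$$
Replacing $w$ by $sw$ and letting $s\to\infty$, we get $d\in K(\xi_0)^-$. Hence $d$ lies in every $P_i^-$ and every $Q_j^-$, and $f'(\bar z;d)\le\langle\xi_0,u\rangle$. By Definition 2.1, also $g_i'(\bar z;d)\le0$ for $i\in I_0$.

Pairing (3) with $d$ now yields
$$\langle\xi,u\rangle\le f'(\bar z;d)\le\langle\xi_0,u\rangle\qquad\text{for every }\xi\in\partial V(\bar x).$$
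Apply this with $\xi$ replaced by the point $\xi_0+\varepsilon(\xi_0-\xi)$ of (P3). We obtain $\langle\xi_0,u\rangle\le\langle\xi,u\rangle$, and so $f'(\bar z;d)\le\langle\xi,u\rangle$ for every $\xi\in\partial V(\bar x)$. Thus $d\in A^-$.

By $\partial^*$-ACQ, there are $t_k\downarrow0$ and $d_k\to d$ with $\bar z+t_kd_k\in X$. If $L$ is a Lipschitz constant of $F$ near $\bar z$, local optimality gives, for large $k$,
$$0\le\frac{F(\bar z+t_kd_k)-F(\bar z)}{t_k}\le\frac{F(\bar z+t_kd)-F(\bar z)}{t_k}+L\|d_k-d\|.$$
This contradicts (6). □

**Corollary 5.1** *In addition to the hypotheses of Theorem 5.1, let $\partial^*F(\bar z)$ be bounded. Suppose that $K$ is closed, or that $\partial f(\bar z)$, all $P_i$ and all $Q_j$ are polytopes. Then there are $\lambda,\mu,\tau\ge0$ and $\nu$ satisfying (1) with $y^*=\bar y$ such that*
$$0\in C+M(\bar y,\nu;\lambda,\mu,\tau).$$

*Proof* The set $C$ is compact. In the first case, $C+K$ is closed and contains $C+K(\xi_0)$. In the second case, $K(\xi_0)$ is finitely generated, so $C+K(\xi_0)$ is closed. In both cases, (5) gives $0\in C+K(\xi)$ for some $\xi\in\partial V(\bar x)$. Take $\nu$ from Lemma 5.1 for this $\xi$. □

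**Remark 5.1** Both (a) and (b) include lower-level regularity of $\bar z$, and $y^*=\bar y$ is admissible in both. Theorem 5.1 therefore gives the corrected form of the two cases at once. The vector $\nu$ in its proof depends only on $\bar z$ and the lower-level problem. The polytope case of Corollary 5.1 applies, in particular, when $f$ and the active constraints are differentiable and their gradients are used as convexifactors.

**Remark 5.2** The two changes from (2) to (4) correspond to two faulty steps in [9]. First, Lemma 5.2 there has the wrong sign, as the compact set $\{1\}$ and the cone $(-\infty,0]$ show. Second, the scalars chosen before equation (6) there depend on the index of an approximating sequence, but are treated as constants.

The first example shows that the sign has to be changed.

**Example 5.1** Let $x\in\mathbb R$, $y\in\mathbb R^2$, $I=J=\emptyset$, $\bar z=0$, and
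$$f(x,y):=\sqrt{y_1^2+y_2^2}-y_1 .$$
Then $V\equiv0$, $\psi(x)=\mathbb R_+\times\{0\}$ for all $x$, and $X=\mathbb R\times\mathbb R_+\times\{0\}$. The map $\psi$ is constant and nonempty-valued, hence inner semicontinuous and inner semicompact. Lower-level regularity holds vacuously. We have
$$\partial f(0)=\{0\}\times E,\qquad E:=\{b\in\mathbb R^2:(b_1+1)^2+b_2^2\le1\}.$$
Therefore $A^-=\{(u,v):\|v\|\le v_1\}=X=T(X,0)$, and $\partial^*$-ACQ holds. For every $y^*\in\psi(0)$, we have $W=\{0\}$ and $M=\{0\}\times\lambda E$.

Take $F(x,y):=y_1$ with $\partial^*F(0)=\{(0,1,0)\}$. The origin is a global optimal solution, and all hypotheses of (a) and (b) hold. Since $b_1\le0$ on $E$, every point of $C-M$ has second coordinate at least $1$, whatever $\lambda\ge0$ is. So (2) fails, and it still fails if the union over $\lambda$ is taken before the closure.

The next example shows that changing the sign is not enough. It rests on the familiar fact that a disc with $0$ on its boundary generates a nonclosed cone. See [16, Example 3.2] for a related effect under an Abadie condition.

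**Example 5.2** In Example 5.1, take instead $F(x,y):=y_2$ with $\partial^*F(0)=\{(0,0,1)\}$. As $F=0$ on $X$, all hypotheses of (a) and (b) hold again.

For each $\lambda\ge0$, the sets $C\pm M$ are compact. If one of them contained $0$, some $b\in E$ would satisfy $\lambda b_1=0$ and $|\lambda b_2|=1$. But then $b_1=0$, which forces $b_2=0$. Hence no fixed multiplier works with either sign.

Condition (4) does hold. With $b=(\sqrt{1-t^2}-1,\,-t)$ and $\lambda=1/t$, the points $(0,0,1)+(0,\lambda b)$ tend to $0$ as $t\downarrow0$.

The last example explains why $\xi_0$ is taken in the relative interior.

**Example 5.3** Let $x,y\in\mathbb R$ and
$$F:=-x-y,\qquad G:=x^2,\qquad f:=y,\qquad g_1:=x-y,\qquad g_2:=-x-y,$$
with gradients as convexifactors. Then $V(x)=|x|$, $X=\{0\}$ and $A^-=\{0\}$, and all hypotheses of Theorem 5.1 hold at the origin. Condition (1) means $\nu\ge0$ and $\nu_1+\nu_2=1$, and $W=\{\nu_1-\nu_2\}$.

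The boundary point $\xi=1$ of $\partial V(0)=[-1,1]$ corresponds to $\nu=(1,0)$. For this $\nu$, the coordinates of every point of $C+M$ have sum at most $-2$, so (4) fails. The interior point $\xi_0=0$ corresponds to $\nu=(\frac12,\frac12)$, and then $0\in C+M$ with $\lambda=2$, $\mu=(1,0)$ and $\tau=0$.

## 6 Conclusion

The conclusion of [9, Theorem 5.1] does not follow from its hypotheses. It does follow once the sign is reversed and the upper-level multipliers are allowed to vary inside the closure. For this corrected statement, elementary convex analysis replaces the variational estimates of the value function, and no continuity property of the solution map is needed. Fixed multipliers are recovered under the additional boundedness and closedness or polyhedrality assumptions of Corollary 5.1. Joint convexity of the lower-level data is used throughout, and the nonconvex extension sketched in [9] is not addressed here.

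## References

1. Ye, J.J., Zhu, D.L.: Optimality conditions for bilevel programming problems. Optimization **33**, 9–27 (1995)
2. Ye, J.J.: Nondifferentiable multiplier rules for optimization and bilevel optimization problems. SIAM J. Optim. **15**, 252–274 (2004)
3. Dempe, S., Dutta, J., Mordukhovich, B.S.: New necessary optimality conditions in optimistic bilevel programming. Optimization **56**, 577–604 (2007)
4. Dempe, S., Gadhi, N.A., Ohda, M.: On interval-valued bilevel optimization problems using upper convexificators. RAIRO Oper. Res. **57**, 1009–1025 (2023); erratum, **57**, 2519 (2023)
5. Luo, H.: Necessary optimality conditions for bilevel programming using tangential subdifferentials. arXiv:2609.36948 (2026)
6. Li, X.F., Zhang, J.Z.: Necessary optimality conditions in terms of convexificators in Lipschitz optimization. J. Optim. Theory Appl. **131**, 429–452 (2006)
7. Jeyakumar, V., Luc, D.T.: Nonsmooth calculus, minimality, and monotonicity of convexificators. J. Optim. Theory Appl. **101**, 599–621 (1999)
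8. Dutta, J., Chandra, S.: Convexifactors, generalized convexity, and optimality conditions. J. Optim. Theory Appl. **113**, 41–64 (2002)
9. Kohli, B.: Optimality conditions for optimistic bilevel programming problem using convexifactors. J. Optim. Theory Appl. **152**, 632–651 (2012)
10. Mordukhovich, B.S., Nam, N.M., Yen, N.D.: Subgradients of marginal functions in parametric mathematical programming. Math. Program. **116**, 369–396 (2009)
11. Kohli, B.: A note on the paper "Optimality conditions for optimistic bilevel programming problem using convexifactors". J. Optim. Theory Appl. **181**, 706–707 (2019)
12. Gadhi, N.A.: Comments on "A note on the paper 'Optimality conditions for optimistic bilevel programming problem using convexifactors'". J. Optim. Theory Appl. **189**, 938–943 (2021)
13. Gadhi, N.A.: A note on the paper "Necessary and sufficient optimality conditions using convexifactors for mathematical programs with equilibrium constraints". RAIRO Oper. Res. **55**, 3217–3223 (2021)
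14. An, D.T.V., Yen, N.D.: Subdifferential stability analysis for convex optimization problems via multiplier sets. arXiv:1707.03952 (2017)
15. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
16. Mohammadi, A., Mordukhovich, B.S.: Variational analysis in normed spaces with applications to constrained optimization. arXiv:2006.00462 (2020)
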